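# A SHARP CONDITION NUMBER THRESHOLD FOR RESTART STRATEGIES IN AN ACTIVE-SET MEMORYLESS QUASI-NEWTON METHOD FOR BOUND CONSTRAINED QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishio, Nakayama, Narushima and Yabe proved global convergence of an active-set memoryless quasi-Newton method, assuming that the active set is eventually identified. We study how far this assumption can be removed for strictly convex quadratic objectives. We use the scaling of their experiments, a gradient direction at the start and Broyden parameters in $[0,2]$, and we assume enough curvature for their regularization to be inactive. In every dimension $n\ge3$, their method converges to a nonstationary point on an open set of problems and starting points, with condition numbers arbitrarily close to one. We then consider all modifications that intervene only after a variable has been declared active or blocked. These all fail on a common open set with condition numbers arbitrarily close to two. The value two is sharp: a simple restart converges from every starting point on every nondegenerate problem with condition number less than two. Nondegeneracy cannot be omitted, and the original method never fails when $n\le2$.

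*Key words and phrases.* Bound constrained optimization, active-set method, memoryless quasi-Newton method, Broyden family, jamming.

## 1. Introduction

We study the bound constrained problem

$$
\min_{x\in K} f(x)=\tfrac12x^TAx-b^Tx,\qquad K=\{x\in\mathbb R^n\mid l_i\le (x)_i\le u_i,\ i=1,\dots,n\},\tag{1.1}
$$

where $A$ is symmetric positive definite and $-\infty\le l_i<u_i\le\infty$. We write $(v)_i$ for a component of $v$, $e_i$ for a coordinate vector, $\kappa(A)$ for the spectral condition number and $x^*$ for the solution. The methods considered have the form

$$
x_{k+1}=x_k+\eta_kd_k,\tag{1.2}
$$

and we put $g=\nabla f$, $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$.

Yuan and Lu [14] combined the active-set estimate of Facchinei et al. [4] with a quasi-Newton step that is truncated at the first bound it meets. Nishio et al. [11] noticed that this step can be zero at a nonstationary point. They restarted the blocked variables along a diagonally scaled gradient, and used the memoryless spectral-scaling Broyden family of [9]. Their convergence theorem [11, Theorem 2.4] contains the hypothesis

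$$
x_k\to\bar x\ \Longrightarrow\ F(x_k)=\{i\mid l_i<(\bar x)_i<u_i\}\ \text{ for all large }k,\tag{1.3}
$$

where $F(x_k)$ is the estimated set of free variables. This is a condition on the run and cannot be checked in advance. It is natural to ask whether it can be dropped, either for their restart or for a better one.

Convergence of a feasible direction method to a nonstationary point is called jamming, and has been discussed since Zoutendijk [15]. In the example of Wolfe [13], a gradient method zigzags between two faces of an orthant while a third variable hardly moves. Our examples have this geometry, but Wolfe's objective has unbounded second derivatives at the limit. Standard safeguards use projected or bent search paths [3, 6, 10], and Keskar and Wächter [7] remove blocked variables repeatedly. Asl and Overton [1, 2] showed that scaled memoryless BFGS fails on a nonsmooth unconstrained function, by following a recursion for normalized directions that alternate in sign. We also follow normalized directions. To our knowledge, neither the necessity of (1.3) nor the limits of restarting have been determined. Our statements concern the algorithm printed in [11]; we make no claim about the later version [8].

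By a *restart strategy* we mean any method that follows [11] until some variable is first declared active or blocked, and is arbitrary afterwards. In the setting fixed in Section 2, with Broyden parameters in $[0,2]$, we prove the following.

1. For every $\kappa_0>1$ and $n\ge3$, the method of [11] jams on an open set of data with $\kappa(A)<\kappa_0$ (Theorem 2.2). For $n\le2$ it always converges (Proposition 3.4).
2. For every $\kappa_0>2$ and $n\ge3$, all restart strategies jam on one open set of data with $\kappa(A)<\kappa_0$ (Theorem 2.3).
3. One restart strategy converges on every nondegenerate problem with $\kappa(A)<2$, for every dimension, box and starting point (Theorem 3.3).
4. For a constant Broyden parameter, all restart strategies jam on some degenerate problems with $\kappa(A)$ arbitrarily close to one (Theorem 2.4).

Thus better restarts can raise the threshold on nondegenerate problems from one to two, and no further. Section 2 describes the methods and constructs the examples. Section 3 contains the convergence results, and Section 4 concludes.

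## 2. Restart strategies and their failure

We first recall the method of [11]. Fix $a\in(0,1]$, $\sigma\in(0,1/2)$ and $\beta,\underline\zeta\in(0,1)$. The experiments of [11] use $a=10^{-6}$, $\sigma=10^{-4}$, $\beta=0.5$ and $\underline\zeta=0.01$. The following is assumed throughout and holds in all our examples.

**Assumption 1.** $\lambda_{\min}(A)\ge\underline\zeta$.

The regularization in [11, (3.1)] then vanishes, so the modified gradient difference is $z_k=As_k$. Define

$$
L(x)=\{i\mid (x)_i\le l_i+a(g(x))_i\},\qquad U(x)=\{i\mid (x)_i\ge u_i+a(g(x))_i\},
$$

and let $F(x)$ consist of the remaining indices. With the scaling $\gamma=s^Tz/z^Tz$ used in the experiments of [11], the memoryless Broyden matrix is

$$
H(s,z)=I-\frac{zz^T}{z^Tz}+\frac{z^Tz}{(s^Tz)^2}ss^T+\phi ww^T,\qquad w=\|z\|\Big(\frac{s}{s^Tz}-\frac{z}{z^Tz}\Big).\tag{2.1}
$$

For $s^Tz>0$ and $\phi\ge0$, it is positive definite and satisfies $\gamma H(s,z)z=s$. It is unchanged when $s$ or $z$ is multiplied by a positive number.

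We take $H_0=I$ and $H_k=H(s_{k-1},z_{k-1})$, with $\phi=\phi_{k-1}$ chosen arbitrarily in a set $\Phi$. Here $\Phi$ is either $[0,2]$, which contains all values tested in [11], or a single number greater than two.

Write $F=F(x_k)$. The set $T(x_k)$ of *blocked* indices consists of those $i\in F$ for which $(x_k)_i$ is on a bound and the $i$-th component of $-(H_k)_{FF}(g_k)_F$ points out of $K$.

**Algorithm 1** (Nishio et al. [11]).

- **Step 0:** Choose $x_0\in K$ and put $k=0$.
- **Step 1:** Form $G_k$ from $(H_k)_{FF}$ by deleting the off-diagonal entries in the rows and columns indexed by $T(x_k)$.
- **Step 2:** Let $p_k$ equal $-G_k(g_k)_F$ on $F$ and zero elsewhere. Let $\alpha_k$ be the largest $\alpha\in[0,1]$ with $x_k+\alpha p_k\in K$. Let $(d_k)_i$ be $l_i-(x_k)_i$ on $L(x_k)$, $u_i-(x_k)_i$ on $U(x_k)$ and $\alpha_k(p_k)_i$ on $F$. Stop if $d_k=0$.
- **Step 3:** Let $\eta_k$ be the largest of $1,\beta,\beta^2,\dots$ with $f(x_k+\eta_kd_k)\le f(x_k)+\sigma\eta_kg_k^Td_k$.
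- **Step 4:** Update by (1.2), increase $k$ and return to Step 1.

A **restart strategy** is a method that agrees with Algorithm 1 until it reaches an iterate with $L(x_k)\cup U(x_k)\cup T(x_k)\neq\emptyset$. Nothing is required of it from that iterate on. A run **jams** if it is infinite and converges to a nonstationary point.

We use two elementary formulas. If $d_k=\alpha_kp_k\ne0$, then $\eta_k=1$ exactly when

$$
\alpha_kp_k^TAp_k\le-2(1-\sigma)g_k^Tp_k.\tag{2.2}
$$

Next, with $\hat z=z/\|z\|$, formula (2.1) reads $H=I+\hat zw^T+w\hat z^T+(1+\phi)ww^T$. If $\|s\|=1$ and $z=s+h$, then $w=-(I-ss^T)h+O(\|h\|^2)$. Hence, uniformly for bounded $\phi$,

$$
H(s,s+h)=I-sh^T-hs^T+2(s^Th)ss^T+O(\|h\|^2).\tag{2.3}
$$

In the rest of this section, $n\ge3$ and

$$
K=\{x\in\mathbb R^n\mid (x)_1\ge0,\ (x)_2\ge0\}.
$$

Put $\Sigma=\{s\mid(s)_3=1\}$, and write $[p]=p/(p)_3$ when $(p)_3>0$. We call compact sets $C_1,C_2\subset\Sigma$ a **trap** for $A$ if the following hold for $\{i,j\}=\{1,2\}$ and all $\phi\in\Phi$.

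- **(a)** $|(s)_i|<-(s)_j$ for all $s\in C_j$.
- **(b)** Let $s\in C_j$, or let $j=2$ and $s=e_3$. Then $q=H(s,As)e_3$ has $(q)_j\ne0$. Moreover, if $q^+$ is obtained by replacing $(q)_j$ with $\max\{(q)_j,0\}$, then $[q^+]$ lies in the interior of $C_i$ relative to $\Sigma$.

The trap is **unblocked** if $(q)_j>0$ in every case. Multiplying $A$ by a positive number preserves its traps. The set $C_j$ will contain the directions of the steps that end on the $j$-th bound.

**Lemma 2.1.** *Suppose that $\lambda_{\min}(A)>\underline\zeta$, that $A$ has a trap, and that $Av=v$ for a unit vector $v$ with $(v)_1<0$, $(v)_2<0$ and $(v)_3^2<1/2$. Then there is a nonempty open set of data $(A',b,x_0)$, with $A'$ as close to $A$ as desired, on which Algorithm 1 jams for every choice of $\phi_k\in\Phi$. In these runs $L(x_k)=U(x_k)=\emptyset$ and $\eta_k=1$ for all $k$. If the trap is unblocked, then also $T(x_k)=\emptyset$ for all $k$.*

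*Proof.* We first show that short steps perpetuate themselves. Consider $A'$, $c$, $s$ and $j$ such that

$$
\|A'-A\|<\delta,\qquad \|c-e_3\|<\delta,\qquad s\in C_j\ \text{ or }\ \big(j=2,\ s\in\Sigma,\ \|s-e_3\|<\delta\big).\tag{2.4}
$$

Let $H=H(s,A's)$, and let $H^{[j]}$ be $H$ with the off-diagonal entries of row and column $j$ deleted. Put $p=Hc$ if $(Hc)_j>0$, and $p=H^{[j]}c$ otherwise. For the unperturbed data in (b), this vector is $q^+$. By compactness, there are $\delta\in(0,1/2)$, $m,M>0$ and $\rho<1$ such that (2.4) implies

$$
(Hc)_j\neq0,\quad [p]\in C_i,\quad -(p)_i\ge m,\quad |(p)_j|\le\rho|(p)_i|,\quad c^Tp\ge m,\quad\|p\|\le M.
$$

For an unblocked trap, we may also require $(Hc)_j>0$. Define the open set

$$
V=\{c\mid\|c-e_3\|<\delta,\ (c)_1>0,\ (c)_2>0\}.
$$

Suppose that $-g_k\in V$, $(x_k)_j=0$, $(x_k)_i=\xi_k>0$, and that (2.4) holds with $c=-g_k$ and $s=[s_{k-1}]$. Then $L(x_k)=U(x_k)=\emptyset$, $T(x_k)\subset\{j\}$ and $p_k=p$. We have $(p)_j>0$ in both cases, since $(H^{[j]}c)_j=(H)_{jj}(c)_j$. For small $\xi_k$, we get $\alpha_k=\xi_k/|(p)_i|<1$, and (2.2) gives $\eta_k=1$. Therefore

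$$
(x_{k+1})_i=0,\qquad 0<\xi_{k+1}:=(x_{k+1})_j\le\rho\xi_k,\qquad[s_k]\in C_i,\qquad\|s_k\|\le M\xi_k/m.
$$

Suppose this situation holds at $k=2$, with $\xi_2$ sufficiently small compared with the distance from $-g_2$ to the boundary of $V$. The total length of the subsequent steps is at most $M\xi_2/(m(1-\rho))$, so by induction $-g_k$ stays in $V$ and the situation persists. The iterates converge, and the third component of the gradient at the limit is at most $-1/2$. Thus the run jams.

It remains to reach this situation from $H_0=I$. For $t>0$ and $c\in V$, put

$$
A'=A-t\big(cv^T+vc^T-(c^Tv)vv^T\big),
$$

so that $A'v=v-tc$. By (2.3),

$$
H(v,v-te_3)e_3=e_3+t\big(1-2(v)_3^2\big)v+t(v)_3e_3+O(t^2).
$$

Fix a small $t$, and then $c\in V$ sufficiently close to $e_3$. We obtain $\|A'-A\|<\delta$ and $v^TA'v<2(1-\sigma)$. For all $\phi\in\Phi$, the vector $p'=H(v,A'v)c$ satisfies

$$
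(p')_1<0,\qquad(p')_2<0,\qquad\|[p']-e_3\|<\delta.
$$

For small $\xi>0$, set

$$
x_1=\xi e_1+\xi^2e_2,\qquad x_0=x_1-v/t,\qquad b=A'x_1+c.
$$

Then $-g(x_1)=c$ and $-g(x_0)=v/t$. For $i=1,2$ we have $(x_0)_i=(x_1)_i+(g_0)_i>a(g_0)_i>0$, so all variables are free at $x_0$. By (2.2), the first iteration is the unit gradient step from $x_0$ to $x_1$.

The next iteration has $p_1=p'$. It is stopped by the second bound, with $\alpha_1=O(\xi^2)$ and $\eta_1=1$. Hence $(x_2)_2=0$, $\xi_2=\xi+O(\xi^2)$ and $-g_2=c+O(\xi^2)$. For small $\xi$, this is the required situation.

All inequalities used in these two iterations are strict, uniformly in $\phi_0\in\Phi$. They therefore survive small changes of $(A',b,x_0)$. ∎

**Theorem 2.2.** *Let $\kappa_0>1$ and $n\ge3$. There is a nonempty open set of data $(A,b,x_0)$ with $\kappa(A)<\kappa_0$ on which Algorithm 1 jams for every choice of $\phi_k\in\Phi$.*

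*Proof.* Let $e=e_1+e_2+e_3$ and $A=I+\varepsilon ee^T$. Let $C_j$ be the closed ball in $\Sigma$ with center $e_3-\varepsilon e_j$ and radius $\varepsilon/4$. Condition (a) is clear.

For $s=e_3+O(\varepsilon)$ we have $As=s+\varepsilon e+O(\varepsilon^2)$, and (2.3) gives

$$
q=e_3-\varepsilon(e_1+e_2)+O(\varepsilon^2),\qquad q^+=e_3-\varepsilon e_i+O(\varepsilon^2).
$$

Thus (b) holds for small $\varepsilon$. Apply Lemma 2.1 to $A/(1+3\varepsilon)$ with $v=-e/\sqrt3$. ∎

These runs satisfy every hypothesis of [11, Theorem 2.4] except (1.3). Compactness of the level set, Lipschitz continuity and the parameter bounds are immediate. The vectors $s_{k-1}$ and $z_{k-1}$ are linearly independent: otherwise $H_k=I$, and the first two components of $p_k$ would be positive, which never happens. Since $|(g_k)_3|\ge1/2$ for $k\ge1$, the stopping test of [11] is never met either.

The failure in Theorem 2.2 involves the particular restart of [11]. In the next example, no restart is ever called for.

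**Theorem 2.3.** *Let $\kappa_0>2$ and $n\ge3$. There is a nonempty open set of data $(A,b,x_0)$ with $\kappa(A)<\kappa_0$ on which every restart strategy jams for every choice of $\phi_k\in\Phi$.*

*Proof.* Fix $\lambda$ with $2<\lambda<\min\{3,\kappa_0\}$. Put $\theta=\lambda-1$ and $e_\pm=(e_1\pm e_2)/\sqrt2$, and define

$$
A=I+\theta e_-e_-^T+\varepsilon(e_-e_3^T+e_3e_-^T)+\varepsilon\delta\big(e_+e_3^T+e_3e_+^T+\tfrac32e_+e_+^T\big).
$$

We shall fix $\delta>0$ and then let $\varepsilon>0$ be small. We construct an unblocked trap.

Write $s\in\Sigma$ as

$$
s=\tau e_--\varepsilon\delta\nu e_++e_3+\varepsilon\chi,\qquad\chi\in\operatorname{span}\{e_4,\dots,e_n\}.
$$

With $z=As$, $S=s^Tz$ and $Z=z^Tz$, formula (2.1) gives $q=e_3+Ps-Qz$, where

$$
P=\frac Z{S^2}+\phi\Big(\frac Z{S^2}-\frac{(z)_3}S\Big),\qquad Q=\frac{(z)_3}Z+\phi\Big(\frac1S-\frac{(z)_3}Z\Big).
$$

The components of $z$ along $e_-$ and $e_+$ are $\lambda\tau+\varepsilon$ and $\varepsilon\delta(1-\nu-\frac32\varepsilon\delta\nu)$. Hence the coordinates of $[q]$ are exactly

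$$
\tau'=-R\tau-W\varepsilon,\qquad\nu'=\big(N-\tfrac32\varepsilon\delta W\big)\nu+W,\qquad\chi'=N\chi,\tag{2.5}
$$

where

$$
R=\frac{\lambda Q-P}{(q)_3},\qquad W=\frac Q{(q)_3},\qquad N=\frac{P-Q}{(q)_3}.
$$

As $\varepsilon\to0$, these coefficients converge uniformly for bounded $(\tau,\nu,\chi)$ and $\phi\in\Phi$. Put $r=\lambda\tau^2$. In the limit $S=1+r$, $Z=1+\lambda r$ and $(z)_3=1$, so the limiting coefficients are

$$
R_0=\frac{\theta(1+\phi\theta r-\lambda r^2)}D,\qquad W_0=\frac{(1+r)(1+r+\phi\theta r)}D,\qquad N_0=1-\frac{(1+r)^2(1+\lambda r)}D,
$$

where

$$
D=\lambda r(1+r)^2+(1+\lambda r)^2+\phi\theta^2r^2.
$$

In particular, $W_0>0$ and $0\le N_0<1$. At $\tau=0$ we have $R_0=\theta>1$ and $W_0=1$.

Let $r_+=\frac14\max\Phi$ and $\tau_+=\sqrt{r_+/\lambda}$. We claim that

$$
R_0>0,\qquad R_0|\tau|<\tau_+\qquad(|\tau|\le\tau_+,\ \phi\in\Phi).\tag{2.6}
$$

If $\Phi=[0,2]$, then $\lambda r^2\le3/4$. If $\Phi=\{\phi\}$, then $\lambda r\le\phi\theta$. In both cases $R_0>0$. Since $D\ge1+3\lambda r+\phi\theta^2r^2$, for $r>0$ we have

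$$
rR_0^2\le\frac{\theta^2(r+2\phi\theta r^2+\phi^2\theta^2r^3)}{6\lambda r+9\lambda^2r^2+6\lambda\phi\theta^2r^3}\le\frac29\max\{1,\phi\}<r_+.
$$

The middle inequality follows by comparing coefficients, using $\theta\le2$ and $\theta/\lambda\le2/3$. This proves (2.6).

Choose constants such that

$$
0<\nu_-<\min W_0,\qquad\nu_+>\max\frac{W_0}{1-N_0},\qquad\frac1\theta<t_1<1,\qquad0<t_2<\theta t_1-1,
$$

where the extrema are over $|\tau|\le\tau_+$ and $\phi\in\Phi$. Then fix $\delta$ with $\delta\nu_+<\min\{t_1,t_2\}$. Define $C_1$ and $C_2$ by $\nu_-\le\nu\le\nu_+$, $\|\chi\|\le1$ and

$$
C_1:\ -\tau_+\le\tau\le-t_1\varepsilon,\qquad\qquad C_2:\ t_2\varepsilon\le\tau\le\tau_+.
$$

On $C_j$ we have $(s)_i>0$ and $(s)_1+(s)_2<0$, which gives (a).

Now let $|\tau|\le\tau_+$, $0\le\nu\le\nu_+$ and $\|\chi\|\le1$. This range includes $s=e_3$. For small $\varepsilon$, (2.5) and (2.6) give

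$$
\nu_-<\nu'<\nu_+,\qquad\|\chi'\|<1,\qquad|\tau'|<\tau_+,\qquad R>0.
$$

Choose $\tau_0\in(0,\tau_+)$ such that $W_0>t_1$ and $R_0t_1-W_0>t_2$ for $|\tau|\le\tau_0$ and $\phi\in\Phi$. The same inequalities hold for $R$ and $W$ when $\varepsilon$ is small. There are three cases.

- If $0\le\tau\le\tau_0$, then $\tau'\le-W\varepsilon<-t_1\varepsilon$.
- If $-\tau_0\le\tau\le-t_1\varepsilon$, then $\tau'\ge(Rt_1-W)\varepsilon>t_2\varepsilon$.
- If $|\tau|\ge\tau_0$, then $\tau'=-R_0\tau+o(1)$ has the opposite sign to $\tau$ and is bounded away from zero.

Thus $s\mapsto[q]$ maps $C_2\cup\{e_3\}$ into the interior of $C_1$, and $C_1$ into the interior of $C_2$. Since $(s)_j>0$ on $C_i$, we have $(q)_j>0$. The sets form an unblocked trap.

Finally, we find the eigenvector. At $\varepsilon=0$, the block of $A$ on $\operatorname{span}\{e_1,e_2,e_3\}$ has the double eigenvalue one. The compression of $dA/d\varepsilon$ to the corresponding eigenspace, in the basis $e_+,e_3$, is

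$$
\delta\begin{pmatrix}3/2&1\\1&0\end{pmatrix}.
$$

This matrix has the simple eigenvalue $2\delta$, with eigenvector $(2,1)^T$. By first-order perturbation theory, $A$ has an eigenvalue $\mu\to1$ with a unit eigenvector $v\to-(2e_++e_3)/\sqrt5$. Also $\kappa(A)\to\lambda$ and $\lambda_{\min}(A)\to1$.

Lemma 2.1 now applies to $A/\mu$. The sets $L$, $U$ and $T$ are empty throughout the resulting runs, so every restart strategy produces the same iterates. ∎

If we do not require the set of problems to be open, the failure extends to all condition numbers.

**Theorem 2.4.** *Let $\kappa_0>1$, $n=3$, and let $\phi_k=\phi\ge0$ be constant. There is a problem with $b=0$ and $\kappa(A)<\kappa_0$ on which every restart strategy jams from a nonempty open set of starting points.*

*Proof.* Fix $\varepsilon\in(0,1/4)$ with $(1+\varepsilon)/(1-\varepsilon)<\kappa_0$. Constants in $O(\cdot)$ may depend on $\varepsilon$ and $\phi$. For small $r\in\mathbb R^2$ and $\omega\in\mathbb R$, put

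$$
A=\begin{pmatrix}(1+\omega)I-\varepsilon X&r\\r^T&1\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

For small $\Delta,Y\in\mathbb R^2$, define a smooth map $\Psi$ by

$$
(\Psi(\Delta,Y),1)=[-H(s,As)Ax],\qquad s=(\Delta,1),\quad x=(Y,-1).
$$

The secant condition gives $\Psi(0,0)=0$. Let $J=\partial_\Delta\Psi(0,0)$. When $r=0$, (2.3) gives $J=\varepsilon X-\omega I$. By the implicit function theorem, we can choose a smooth $\omega=\omega(r)$, with $\omega(0)=0$, such that $\operatorname{tr}J=0$. Then $J=\varepsilon_r\hat J$, where

$$
\hat J^2=I,\qquad\hat J=X+O(\|r\|),\qquad\varepsilon_r=\varepsilon+O(\|r\|),
$$

and

$$
\Psi(\Delta,Y)=J\Delta+O(\|\Delta\|^2+\|Y\|).\tag{2.7}
$$

We next arrange the first step. At $r=0$, the matrix $A$ has the simple eigenvalue $\mu_0=1-\varepsilon$, with eigenvector $v=-(e_1+e_2)/\sqrt2$. Put

$$
y^*=(\varepsilon/8,-1/2),\qquad r^*=y^*+\frac{(1,1)}{\sqrt2\,\mu_0},\qquad r=tr^*,\qquad c=Ae_3=(tr^*,1),
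$$

where $t>0$ is small. Both components of $r^*$ are positive. Since $\mu_0$ is simple, the implicit function theorem gives a unit vector $\hat s=v+O(t)$ and a number $\mu=\mu_0+O(t)$ with $A\hat s=\mu\hat s-tc$. As $\hat s^Tc=O(t)$, (2.3) yields

$$
H(\hat s,A\hat s)c=c+\frac t{\mu_0}v+O(t^2)=(ty^*,1)+O(t^2).\tag{2.8}
$$

Take the Hessian $A/\mu$ and $b=0$. The unit gradient step $x\mapsto(I-A/\mu)x$ sends $-e_3-\hat s/t$ to $-e_3$.

This linear map is invertible for small $t$. Indeed, a unit null vector $v'$ would be close to $\pm v$. It would satisfy $0=v'^T(\mu\hat s-A\hat s)=tc^Tv'=t\mu(v')_3$. But then $c^Tv'=t\,r^{*T}((v')_1,(v')_2)\neq0$, a contradiction.

Consider the nonempty open set of points $x_0$ for which $x_1=(I-A/\mu)x_0$ satisfies $(x_1)_1>0$, $(x_1)_2>0$ and $\|x_1+e_3\|<\xi$. Here $\xi\le t^3$ is sufficiently small, depending on $t$. As in Lemma 2.1, all variables are free at $x_0$, and the first iteration goes to $x_1$.

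Write $[-H_kg_k]=(t\varepsilon_r^{k-1}y_k,1)$. By (2.8), $y_1=y^*+O(t)$. We prove by induction that $L$, $U$ and $T$ are empty at $x_k$ and that

$$
\|y_k-X^{k-1}y^*\|\le\varepsilon/16\qquad(k\ge1).\tag{2.9}
$$

Under (2.9), the vector $y_k$ has one positive and one negative component, and their positions alternate with $k$. The negative one is at most $-1/4$, and the ratio of the positive one to its absolute value is at most $\varepsilon/2$. We may assume that $3\varepsilon/4\le\varepsilon_r\le2/3$.

Suppose the assertion holds up to $k$. For $1\le\ell\le k$, step $\ell$ then ends on the second bound if $\ell$ is odd, and on the first if $\ell$ is even. The other bounded coordinate of $x_{\ell+1}$ is positive and at most $2\xi(\varepsilon/2)^{\ell-1}$. The step has length $O(t^2(2/3)^\ell)$, so $\alpha_\ell<1$, and $\eta_\ell=1$ by (2.2).

Consequently, $x_{k+1}=-e_3+O(t^2)$ and $-\mu g_{k+1}=(tr^*,1)+O(t^2)$. In particular, $L(x_{k+1})=U(x_{k+1})=\emptyset$. By (2.7),

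$$
y_{\ell+1}=\hat Jy_\ell+O\big(t(2/3)^\ell\big)\qquad(1\le\ell\le k).
$$

Since $\hat J^2=I$, summing gives $y_{k+1}=X^ky^*+O(t)$, uniformly in $k$. For small $t$, this proves (2.9) at $k+1$. The new direction leaves the bound just reached, so $T(x_{k+1})=\emptyset$.

Every restart strategy therefore converges to a point $-e_3+O(t^2)$, whereas $x^*=0$. ∎

## 3. An optimal restart strategy and its global convergence

We now show that the number two in Theorem 2.3 cannot be lowered. Our strategy discards the memory when the direction is blocked or the face changes. Restarting at a change of face goes back to Polyak [12].

**Algorithm 2.** Use Algorithm 1 with Step 1 replaced by the following.

- **Step 1′:** Put $F=F(x_k)$. Set $G_k=H((s_{k-1})_F,(z_{k-1})_F)$ if both conditions below hold:
  1. $k\ge1$, $F(x_{k-1})=F$, and $s_{k-1}$ vanishes outside $F$;
  2. the resulting vector $p_k$ does not point out of $K$ at $x_k$.

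  Otherwise *restart* with $G_k=I$.

This is a restart strategy, and it needs $O(n)$ storage. We analyze it under the following assumption.

**Assumption 2** (nondegeneracy). For each face of $K$, including $K$ itself, let $x^\circ$ minimize $f$ on the affine hull of that face. Then $(x^\circ)_i\notin\{l_i,u_i\}$ for every coordinate $i$ that is not fixed on the face.

For given $A$ and $K$, this excludes only vectors $b$ in finitely many hyperplanes.

The first lemma is related to the eigenvalue property of the convex class due to Fletcher [5]. It also covers part of the preconvex class.

**Lemma 3.1.** *Let $B$ be symmetric positive definite, $s\neq0$, $z=Bs$, $\gamma=s^Tz/z^Tz$ and $\phi\in[0,2]$. Then*

$$
\kappa(B)^{-2}B^{-1}\preceq\gamma H(s,z)\preceq\kappa(B)B^{-1}.
$$

*In particular, if $\kappa(B)<2$, then in the operator norm induced by $\|x\|_B=\sqrt{x^TBx}$,*

$$
\|\gamma H(s,z)B-I\|_B\le\rho:=\max\{\kappa(B)-1,\ 1-\kappa(B)^{-2}\}<1.
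$$

*Proof.* Every vector has the form $y+\tau z$ with $y^Ts=0$. Both $\gamma H$ and $B^{-1}$ map $z$ to $s$. Hence each of their quadratic forms at $y+\tau z$ equals its value at $y$ plus $\tau^2s^Tz$, and it suffices to consider $y$.

By (2.1),

$$
y^THy=\|y\|^2+(\phi-1)\frac{(y^Tz)^2}{z^Tz}.
$$

If $\vartheta$ is the angle between $s$ and $z$, the last fraction is at most $\|y\|^2\sin^2\vartheta$. Since $|\phi-1|\le1$,

$$
\|y\|^2\cos^2\vartheta\le y^THy\le\|y\|^2/\cos^2\vartheta.
$$

In terms of the extreme eigenvalues of $B$,

$$
\frac\gamma{\cos^2\vartheta}=\frac{s^Ts}{s^Tz}\le\frac1{\lambda_{\min}},\qquad\gamma\cos^2\vartheta=\gamma^2\frac{s^Tz}{s^Ts}\ge\frac{\lambda_{\min}}{\lambda_{\max}^2}.
$$

The first assertion follows from $\lambda_{\min}y^TB^{-1}y\le\|y\|^2\le\lambda_{\max}y^TB^{-1}y$. The second follows because $\gamma HB$ is self-adjoint in the $B$-inner product. ∎

For a fixed problem, compactness of $\Phi$ and of the unit sphere gives constants $0<m\le M$ with $mI\preceq G_k\preceq MI$ in both algorithms. For $i\in F(x_k)$ we have $l_i<(x_k)_i-a(g_k)_i<u_i$. Hence

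$$
G_k\text{ diagonal}\ \Longrightarrow\ \alpha_k\ge\min\{1,a/M\}.\tag{3.1}
$$

Let $\Pi_K$ be the projection onto $K$. The continuous residual $\Pi_K(x-ag(x))-x$ vanishes only at $x^*$. At $x_k$, its components are $(d_k)_i$ outside $F(x_k)$ and $-a(g_k)_i$ on $F(x_k)$. Thus an iteration with $\alpha_k>0$ stops only at $x^*$.

**Lemma 3.2.** *Suppose that an infinite run of Algorithm 1 or 2 does not converge to $x^*$. Then*

$$
d_k\to0,\qquad\liminf_{k\to\infty}\|(g_k)_{F(x_k)}\|>0,\qquad\sum_k\alpha_k<\infty.
$$

*Proof.* On $L(x_k)\cup U(x_k)$ we have $-(g_k)_i(d_k)_i\ge(d_k)_i^2/a$. On $F=F(x_k)$,

$$
-(g_k)_F^T(d_k)_F\ge\max\big\{\|(d_k)_F\|^2/M,\ \alpha_km\|(g_k)_F\|^2\big\}.
$$

Therefore $-g_k^Td_k\ge\min\{1/a,1/M\}\|d_k\|^2$, and the Armijo step sizes are bounded away from zero. Since $f$ is bounded below, $\sum_k(-g_k^Td_k)<\infty$. This gives $d_k\to0$ and $\sum_k\alpha_k\|(g_k)_{F(x_k)}\|^2<\infty$.

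The sequence is bounded and $f(x_k)$ decreases. If $x^*$ were an accumulation point, the whole sequence would converge to it. Hence the residual is bounded away from zero along the run. As $d_k\to0$, the second assertion follows, and with it the third. ∎

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold, $\kappa(A)<2$ and $\phi_k\in[0,2]$. For every box $K$ and every $x_0\in K$, Algorithm 2 stops at $x^*$ or converges to $x^*$.*

*Proof.* We always have $\alpha_k>0$, so the algorithm can stop only at $x^*$. Suppose that an infinite run does not converge to $x^*$.

By Lemma 3.2 and (3.1), there are only finitely many restarts. For large $k$, the set $F(x_k)=F$ is therefore constant and nonempty, and $d_k$ vanishes outside $F$. The other coordinates are fixed at bounds, so the iterates lie on one face. Since $\sum\alpha_k<\infty$ and $\{p_k\}$ is bounded, $x_k$ converges to a point $\bar x$.

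Let $x^\circ$ minimize $f$ on the affine hull of this face. Put $B=A_{FF}$, so that $\kappa(B)<2$, and restrict all vectors to $F$. Let $\gamma_{k-1}$ be the scaling parameter of $G_k$, and define

$$
N_k=x^\circ-x_k,\qquad\hat p_k=\gamma_{k-1}p_k,\qquad E_k=\gamma_{k-1}G_kB-I.
$$

Since $-g_k=BN_k$, we have $\hat p_k-N_k=E_kN_k$. The secant condition gives $E_ks_{k-1}=0$, and $\hat p_{k-1}$ is parallel to $s_{k-1}$. Thus

$$
\hat p_k-N_k=E_k(N_{k-1}-\hat p_{k-1}-s_{k-1}).
$$

Lemma 3.1 yields

$$
\|\hat p_k-N_k\|_B\le\rho\|\hat p_{k-1}-N_{k-1}\|_B+\rho\|s_{k-1}\|_B.
$$

As $\rho<1$ and $s_k\to0$, we obtain

$$
\hat p_k\to x^\circ-\bar x.\tag{3.2}
$$

Since $\alpha_k\to0$ and $-g_k^Tp_k\ge\|p_k\|^2/M$, every sufficiently late step is stopped by a bound and has $\eta_k=1$. Some bound of an index $i\in F$, say $l_i$, stops infinitely many steps. For these steps $(p_k)_i<0$ and $(x_{k+1})_i=l_i$. There is no restart at $k+1$, so $(p_{k+1})_i\ge0$.

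Hence $(\bar x)_i=l_i$, and (3.2) forces $(x^\circ-\bar x)_i=0$. This contradicts Assumption 2. The argument for an upper bound is the same. ∎

The examples of Section 2 also have the least possible dimension.

**Proposition 3.4.** *Suppose that Assumption 1 holds, $n\le2$ and $\phi_k\in\Phi$. Then Algorithm 1 stops at $x^*$ or converges to $x^*$ from every $x_0\in K$.*

*Proof.* If $|F(x_k)|\le1$ or $T(x_k)\ne\emptyset$, then $G_k$ is diagonal and (3.1) applies. In the remaining case, $\alpha_k>0$ because $T(x_k)=\emptyset$. So the algorithm can stop only at $x^*$.

Suppose that an infinite run does not converge to $x^*$. By Lemma 3.2, for large $k$ we have $F(x_k)=\{1,2\}$ and $T(x_k)=\emptyset$, and every step ends on a bound with $\eta_k=1$. Moreover, $x_k\to\bar x$ with $g(\bar x)\ne0$.

Since $T(x_k)=\emptyset$ and $d_k\to0$, the same index cannot stop two consecutive late steps. Thus $\bar x$ is a vertex, and after reflections we may assume that $\bar x=(l_1,l_2)$. Each index is free at its bound infinitely often, so $g(\bar x)\le0$ componentwise. It follows that $g(\bar x)^T(\bar x-x_k)\ge0$.

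On the other hand, $-g_k^Ts_k\ge(m/M)\|g_k\|\|s_k\|$ gives $g(\bar x)^Ts_k<0$ for large $k$. Summing yields $g(\bar x)^T(\bar x-x_k)<0$, a contradiction. ∎

Every nonempty open set of data contains problems satisfying Assumption 2. Theorems 2.2, 2.3 and 3.3 therefore give our main conclusion.

**Corollary 3.5.** *Let $n\ge3$ and $\kappa_0>1$, and let the parameters $\phi_k$ lie in $[0,2]$. Consider all problems (1.1) that satisfy Assumptions 1 and 2 and $\kappa(A)<\kappa_0$. Some restart strategy converges to the solution on all these problems, from all feasible starting points, if and only if $\kappa_0\le2$. Algorithm 1 has this property for no $\kappa_0>1$.*

## 4. Conclusion

The identification hypothesis (1.3) cannot be removed from the convergence theorem of [11], even for nearly perfectly conditioned quadratics in three variables. In our setting, a better restart removes it on nondegenerate quadratics with condition number below two, and no restart strategy goes beyond this value. The proofs show the reason. Along short steps, the memoryless update acts as an iteration for the Newton direction. This iteration contracts when $\kappa(A)<2$. When $\kappa(A)>2$ it can oscillate, leaving each bound just as it is reached.

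A method that converges for all condition numbers must therefore intervene even when no variable has been declared active or blocked, or change the basic iteration. The classical anti-jamming tolerance does the former. If $G_k$ is reset to $I$ whenever $\alpha_k$ would fall below a fixed positive number, then (3.1) and the proof of Lemma 3.2 give convergence on every problem satisfying Assumption 1. We have not determined the threshold for other scalings $\gamma_k$. For a constant Broyden parameter greater than two, we have shown only that it is at most two.
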